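# The worst-case exponent of the Traveling Salesperson Problem for a planar vehicle with bounded acceleration is 382/531

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article determines, up to a polylogarithmic factor, the time that a vehicle with bounded acceleration needs to visit $n$ points placed by an adversary in the unit square. The previous bounds were of order $n^{2/3}$ and $n^{3/4}$. We give a deterministic polynomial-time algorithm whose tour lasts $O(n^{382/531})$ on every input. We also construct point sets on which no tour improves on this bound by more than a power of $\log n$. In particular, uniformly random targets are polynomially easier than the worst ones. The same holds, with an explicit rational exponent in place of $382/531$, for the two worst-case bounds in every fixed dimension $d\ge2$ and under a bound on the derivative of any fixed order $k\ge2$.

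## I. INTRODUCTION

In the Euclidean Traveling Salesperson Problem (TSP), random instances are as long as any, up to a constant. The shortest tour through $n$ uniformly random points of the unit square has length of order $\sqrt n$ [1], and no set of $n$ points in the square requires a larger order [2]. For Dubins' vehicle, which has constant speed and bounded curvature, the two cases separate. Savla, Frazzoli and Bullo [3] showed with their RECURSIVE BEAD-TILING ALGORITHM that random targets cost order $n^{2/3}$, whereas the worst case costs order $n$ [4].

The linear worst case comes from the inability to slow down. If the targets lie on a very small circle, Dubins' vehicle must make a full turn for every two of them. A vehicle with bounded acceleration, or *double integrator*, does not have this defect. At constant speed $v$ it is a Dubins' vehicle with turning radius proportional to $v^2$, and it may choose $v$ to suit the targets. One would therefore like to know whether this freedom extends the $n^{2/3}$ guarantee of [3] to all point sets.

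The double integrator was studied in [5]. In the plane, random targets again cost order $n^{2/3}$, and stopping at each target of a Euclidean tour costs $O(n^{3/4})$ on any input. To our knowledge, the gap between these exponents has not been narrowed since. The stochastic problem has meanwhile been solved, in order of growth, for broad classes of control systems [6], [7]. Adler, Gal and Karaman [8] also treated adversarial targets. Under regularity assumptions, they proved that adversarial and random targets have the same order of cost for symmetric (driftless) systems. Their upper bound does not cover vehicles with inertia.

This article makes two contributions. First, we construct hierarchically clustered sets that are polynomially harder than uniform ones. Second, we give the MULTI-SPEED BEAD-TILING ALGORITHM, whose guarantee on arbitrary inputs matches this lower bound up to logarithms. For the planar double integrator, the largest optimal tour time $\mathrm W(n)$ over sets of $n$ points in the unit square satisfies

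$$c\,\frac{n^{382/531}}{(\log n)^{C}}\;\le\;\mathrm W(n)\;\le\;C\,n^{382/531}$$

for large $n$, where $382/531\approx0.7194$. We prove both bounds for a chain of $k\ge2$ integrators in dimension $d\ge2$, with the exponent defined in (2) below. They remain valid under additional fixed limits on the speed and the other lower derivatives. As a consequence, we obtain the heavy-load exponent for an adversarial version of the Dynamic Traveling Repairperson Problem (DTRP) of [9].

Several ingredients are borrowed. Sweeping rows of beads, in phases that halve the number of targets, comes from [3]. Hierarchies of cells are used in [8]. We choose the direction of a sweep by a discrete form of Kaufman's proof of the projection theorem [10]. Describing a set by its growth at all scales, and then optimizing over that profile, is familiar from fractal geometry, e.g., [11]. The lower bound uses random sets with few points in any tube, as in [12], and approximation of smooth curves by finitely many polynomial pieces, as in [13].

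*Notation*

Fix integers $d\ge2$ and $k\ge2$, and let $m=d-1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k$ and $d$ unless stated otherwise. They may change from line to line. All cubes are parallel to the axes.

A *trajectory* is a $C^{k-1}$ curve $x(t)\in\mathbb R^d$ such that $x^{(k-1)}$ is $1$-Lipschitz, i.e., $x^{(k)}=u$ with $|u|\le1$. The cases $k=2,3,4$ describe bounded acceleration, jerk and snap. The vehicle is *at rest* when the derivatives of orders $1,\dots,k-1$ vanish.

A *tour* of duration $T$ over a finite set $P$ is a $T$-periodic trajectory whose image contains $P$. Let $\mathrm{ITSP}_k(P)$ be the infimum of these durations. Let $\mathcal Q=[0,1)^d$, and let $\mathcal P_n$ be the family of its $n$-point subsets. Tours are allowed to leave $\mathcal Q$.

We use three elementary facts.

- (F1) If $x(t)$ is a trajectory, so is $b\,x(t/b^{1/k})$ for $b>0$. Dilating space by $b$ thus multiplies durations by $b^{1/k}$.
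- (F2) A curve with $|x^{(k)}|\le C$ becomes a trajectory when slowed down by a constant factor.
- (F3) A distance $r$ can be covered from rest to rest in time $O(r^{1/k})$.

For (F3), fix an increasing polynomial bijection $\psi$ of $[0,1]$ whose derivatives of orders $1,\dots,k$ vanish at both ends, and apply (F1) and (F2) to it.

## II. THE WORST-CASE TSP FOR A CHAIN OF INTEGRATORS

### A. The exponent

Let $(U_0,V_0)=(1,0)$ and

$$U_{j+1}=\frac{kU_j+V_j/m}{k-1},\qquad V_{j+1}=V_j+\frac{U_{j+1}}{k}. \tag{1}$$

Define

$$q_j=\frac{V_j+1/(kd)}{U_j},\qquad s=m+\max_{j\ge0}q_j,\qquad \alpha=1-\frac1{ks}. \tag{2}$$

In the lower bound, each step of (1) adds one level of clustering. The upper bound uses the lines through consecutive points $(U_j,V_j)$. To describe them, let $\sigma_0=\beta_0=1$ and

$$\sigma_{j+1}=\frac1k+\frac{(k-1)m\,\sigma_j}{km+\sigma_j},\qquad \beta_{j+1}=\frac{km\,\beta_j}{km+\sigma_j}. \tag{3}$$

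*Lemma 2.1: (Properties of the exponent)* There is an index $J\ge1$ with $\beta_{J-1}>1/(kd)>\beta_J$. The maximum in (2) is attained at $J$, and

$$s=m+\sigma_j+\frac{1/(kd)-\beta_j}{U_J}\qquad\text{for } j\in\{J-1,J\}. \tag{4}$$

Moreover, $1/k<\sigma_j\le1$ for all $j$, the number $\alpha$ is rational, and

$$1-\frac1{k(d-1)+1}<\alpha<1-\frac1{kd}. \tag{5}$$

*Proof:* The bounds on $\sigma_j$ follow from (3) by induction. Hence $\beta_j$ decreases strictly to zero.

To see that $\beta_j\ne1/(kd)$, let $v$ be the $p$-adic valuation for a prime $p$ dividing $k$. If $v(\sigma_j)\le0$, then $v(km+\sigma_j)=v(\sigma_j)$. It follows that $v(\sigma_{j+1})=-v(k)<0$ and $v(\beta_{j+1})>v(\beta_j)$. By induction, $v(\beta_j)\ge0>v(1/(kd))$ for all $j$. Thus $J$ exists.

Suppose that $V=\sigma_jU-\beta_j$, and let $(U',V')$ be the image of $(U,V)$ under the linear map (1). Eliminating $U$ gives

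$$V=\frac{(k-1)m\sigma_jU'-km\beta_j}{km+\sigma_j},$$

so that $V'=\sigma_{j+1}U'-\beta_{j+1}$. The points $(U_0,V_0)$ and $(U_1,V_1)$ lie on $V=U-1$. Therefore $(U_j,V_j)$ and $(U_{j+1},V_{j+1})$ lie on $V=\sigma_jU-\beta_j$, and

$$q_i=\sigma_j+\frac{1/(kd)-\beta_j}{U_i}\qquad\text{for } i\in\{j,j+1\}.$$

Since $U_j$ increases, $q_j$ increases up to $j=J$ and decreases afterwards. This proves (4). Finally, $1/k<q_1\le q_J<\sigma_{J-1}\le1$, which gives (5). ∎

For $k=d=2$ the values are as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $U_j$ | 1 | 2 | 5 | 27/2 | 149/4 |
| $V_j$ | 0 | 1 | 7/2 | 41/4 | 231/8 |
| $\beta_j$ | 1 | 2/3 | 8/17 | 32/95 | 128/529 |

Hence $J=4$, $s=531/298$ and $\alpha=382/531$.

By (F1), we may dilate the region until the vehicle is supposed to visit one target per unit time. In these units, we show that about $R^s$ targets in a cube of side $R$ can hold the vehicle to this rate, and that among any larger number it can attain this rate.

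### B. A lower bound

The hard instance is a hierarchy of random clusters of *sites*. Each site is a very small group of targets. The hierarchy limits the rate at which sites can be reached, at all speeds simultaneously. At a site, the vehicle either collects few targets or slows down so much that it needs a long time to leave.

*1) Parameters:* For a large number $\theta$ and $0\le j\le J$, set

$$R_j=\theta^{U_j},\qquad D_j=\theta^{V_j},\qquad \tau_j=R_j^{1/k},\qquad t_j=D_j^{-1/(km)},$$

$$\kappa=\theta^{1/(kd)},\qquad \delta=\kappa^k,\qquad \zeta=(t_J/\kappa)^k,\qquad n=\kappa R_J^mD_J=R_J^{\,s}.$$

A cluster of level $j$ will have side $R_j$ and contain $R_j^mD_j$ sites. A site will have side $\zeta$ and contain $\kappa$ targets.

All exponents are rational. We may therefore let $\theta$ run through the powers of a fixed integer, chosen so that $\kappa$, $\tau_j$ and $1/t_j$ are integer powers of two. For $j<J$, let $K_j=\tau_{j+1}(R_{j+1}/R_j)^m$. Recursion (1) gives

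$$D_{j+1}=\tau_{j+1}D_j,\qquad K_j\Big(\frac{R_j}{R_{j+1}}\Big)^d=\frac{\tau_{j+1}R_j}{R_{j+1}}=t_j\le1. \tag{6}$$

In this subsection, $A\lessapprox B$ means $A\le C(\log\theta)^CB$.

*2) Polynomial approximation:* Call a trajectory *tame* if $|x^{(i)}|\le n^k$ for $1\le i<k$. An *arc* is a polynomial map $[0,1]\to\mathbb R^d$ of degree less than $k$ whose nonconstant coefficients have norm at most $n^{k+1}$. Both classes are invariant under translations of $\mathbb R^d$.

Consider a time interval of length $\tau\le\tau_J$. The Taylor polynomial of degree $k-1$ of a tame trajectory, taken at the left endpoint and reparametrized by $[0,1]$, is an arc. We call it the *Taylor arc*. In the time parametrization, it differs from the trajectory by at most $\tau^k/2$ in position and $\tau^{k-1}$ in velocity.

A *grid arc* is an arc with coefficients in $(\zeta/\kappa^2)\mathbb Z^d$. For large $\theta$, rounding the coefficients toward zero turns any arc into a grid arc, and changes it and its derivative by at most $\zeta/\kappa$. Only $\theta^{O(1)}$ grid arcs come within distance $O(R_J)$ of the origin, and no others will matter.

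We use Chernoff's bound in the following form. If $Y_i\in[0,b]$ are independent and $\sum\mathrm E[Y_i]\le\mu$, then

$$\Pr\Big[\sum Y_i>2\mu+by\Big]\le e^{-y}. \tag{7}$$

Indeed, $\mathrm E[e^{Y_i/b}]\le\exp((e-1)\mathrm E[Y_i]/b)$. With $y=C\log\theta$, this controls $\theta^{O(1)}$ sums simultaneously, with probability tending to one.

*Lemma 2.2: (Volume of a tube)* Let $\gamma$ be a polynomial curve of degree less than $k$ on a compact interval. Let $Q$ be a closed cube of side $R$, let $w>0$, and let $Q^+$ be the concentric cube of side $R+2w$. Let $\operatorname{len}(\gamma)$ be the length traveled by $\gamma$ inside $Q^+$. Then $\operatorname{len}(\gamma)\le C(R+w)$, and

$$\operatorname{Vol}\{p\in Q:\operatorname{dist}(p,\gamma)\le w\}\le Cw^m\big(w+\operatorname{len}(\gamma)\big).$$

*Proof:* Cut $\gamma$ into at most $dk$ pieces on which every coordinate is monotone. The part of each piece in $Q^+$ is connected and has length at most $d(R+2w)$. A connected curve of length $l$ is covered by $1+l/w$ balls of radius $w$, and the doubled balls cover its $w$-neighborhood. ∎

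*3) The hierarchy of clusters:* A trajectory *touches* a site $z\in\mathbb R^d$ when it is in $z+[0,\zeta]^d$. Let $S$ be a set of sites and $I$ a time interval with integer endpoints. Let $N(x,I,S)$ be the number of pairs $(\nu,z)$, with $\nu\in\mathbb Z$, $[\nu,\nu+1]\subset I$ and $z\in S$, such that $x$ touches $z$ during $[\nu,\nu+1]$. Repeated visits in different unit intervals are thus counted separately.

*Lemma 2.3: (Rate at which sites can be touched)* For large $\theta$ and $0\le j\le J$, there is a set $S_j\subset[0,R_j]^d$ of $R_j^mD_j$ sites with the following properties:

1. every cube of side $\delta$ contains $\lessapprox1$ sites;
2. every arc has $\lessapprox1$ sites within distance $t_j^k$;
3. $N(x,I,S_j)\lessapprox\tau_j$ for every tame $x$ and every interval $I$ of length $\tau_j$ with integer endpoints.

*Proof:* All three properties pass to translates of $S_j$. Since $\sqrt d\,\zeta\le t_j^k/2$, property 2 applied to Taylor arcs implies:

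($*$) during a time interval of length $t_j$, a tame trajectory touches $\lessapprox1$ sites of any given translate of $S_j$.

Set $S_{-1}=\{0\}$ and $K_{-1}=R_0^m$. Having fixed $S_{j-1}$, let $S_j$ be the union of $K_{j-1}$ translates $S_{j-1}+\xi_i$, where the $\xi_i$ are independent and uniform in $[0,R_j/2]^d$. The translates lie in $[0,R_j]^d$ and are almost surely disjoint. By (6), $|S_j|=R_j^mD_j$. We show that properties 1–3 hold with probability tending to one, and then fix such an outcome. The power of $\log\theta$ grows at each step, but there are only $J+1$ steps.

For every Borel set $E$,

$$\mathrm E\,|S_j\cap E|\le2^d\,|S_j|\,R_j^{-d}\operatorname{Vol}\big(E\cap[0,R_j]^d\big). \tag{8}$$

*Property 1.* We have $|S_0|\delta^d/R_0^d=1$, and by (6) the quantity $|S_j|\delta^d/R_j^d$ does not increase with $j$. Thus (8) is $O(1)$ for a cube of side $\delta$. By induction, each translate contributes $\lessapprox1$ sites to the cube. Apply (7) to the cells of a grid of side $\delta$. Any cube of that side meets $O(1)$ cells.

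*Property 2.* It suffices to consider the $2t_j^k$-neighborhoods of grid arcs. By Lemma 2.2, the expectation (8) is at most $CD_jt_j^{km}=C$. Each translate contributes $\lessapprox1$ sites. This is trivial for $j=0$, and for $j\ge1$ it follows by induction from $2t_j^k\le t_{j-1}^k$. Apply (7) again.

*Property 3.* For $j=0$ this follows from ($*$), because $t_0=1$. We now pass from $j$ to $j+1$, writing $S_{j+1}=\bigcup_{i\le K_j}(S_j+\xi_i)$.

Let $w=(\sqrt d+2)R_j$ and $Q=[0,R_{j+1}]^d$, and define $\operatorname{len}$ as in Lemma 2.2. Given a grid arc $\gamma$, cut its parameter interval into $\tau_j/t_j$ equal parts. Let $Z(\gamma,\xi)$ be the number of resulting pieces that come within distance $w$ of $\xi$. Applying Lemma 2.2 to each piece, and then (6), gives

$$\sum_i\mathrm E[Z(\gamma,\xi_i)]\le CK_j\Big(\frac{R_j}{R_{j+1}}\Big)^d\Big(\frac{\tau_j}{t_j}+\frac{\operatorname{len}(\gamma)}{R_j}\Big)=C\Big(\tau_j+\tau_{j+1}\frac{\operatorname{len}(\gamma)}{R_{j+1}}\Big).$$

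By (7) with $b=\tau_j$, with probability tending to one, every grid arc satisfies

$$\sum_i\min\{\tau_j,Z(\gamma,\xi_i)\}\lessapprox\tau_j+\tau_{j+1}\frac{\operatorname{len}(\gamma)}{R_{j+1}}. \tag{9}$$

Let $x$ be tame, and let $I'$ be an interval of length $\tau_{j+1}$ with integer endpoints. Divide $I'$ into intervals $I$ of length $\tau_j$. Let $\gamma_I$ be the grid arc obtained by rounding the Taylor arc on $I$. We claim that

$$N(x,I,S_j+\xi_i)\lessapprox\min\{\tau_j,Z(\gamma_I,\xi_i)\}. \tag{10}$$

The first bound is the induction hypothesis. For the second, divide each unit interval of $I$ into intervals of length $t_j$. During each of these, $x$ touches $\lessapprox1$ sites of $S_j+\xi_i$, by ($*$). It touches none unless the corresponding piece of $\gamma_I$ comes within distance $w$ of $\xi_i$. This proves (10).

Next, let $\Pi$ be the Taylor polynomial of $x$ on all of $I'$. In the time parametrization,

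$$|\gamma_I-\Pi|\le2R_{j+1},\qquad|\dot\gamma_I-\dot\Pi|\le3\tau_{j+1}^{k-1}\qquad\text{on } I.$$

Whenever $\gamma_I$ is in $Q^+$, the curve $\Pi$ is therefore in a fixed cube of side $O(R_{j+1})$. Lemma 2.2 for $\Pi$ yields

$$\sum_I\operatorname{len}(\gamma_I)\le CR_{j+1}+3\tau_{j+1}^k=O(R_{j+1}).$$

Summing (10) over $i$ and $I$, and using (9), we obtain $N(x,I',S_{j+1})\lessapprox\tau_{j+1}$. ∎

*Theorem 2.4: (Lower bound on the worst-case tour)* For all $k,d\ge2$ and all sufficiently large $n$, there is $P\in\mathcal P_n$ with

$$\mathrm{ITSP}_k(P)\ge c\,n^{\alpha}/(\log n)^C.$$

*Proof:* The values $n=R_J^{\,s}$ form a geometric sequence, and adding targets cannot shorten a tour. It suffices to treat these values.

Let $G$ consist of $\kappa$ independent uniform points of $[0,\zeta]^d$. By Lemma 2.2, the expected number of them within distance $2\zeta/\kappa$ of a grid arc is $O(\kappa^{1-m})=O(1)$. By (7), we can fix $G$ so that

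$$\text{every arc has }\lessapprox1\text{ points of }G\text{ within distance }\zeta/\kappa. \tag{11}$$

We can also require that $P'=S_J+G$ has exactly $\kappa|S_J|=n$ points, since this holds almost surely.

Consider a tour $x$ over $P'$ of duration $T$. We show that $n\lessapprox T$, and may assume $T\le n$. For $1\le i<k$, the derivative $x^{(i)}$ has mean zero over a period, so $\|x^{(i)}\|_\infty\le T\|x^{(i+1)}\|_\infty$. Hence $x$ is tame. Let $T'$ be the least multiple of $\tau_J$ with $T'\ge T$. By Lemma 2.3,

$$N(x,[0,T'],S_J)\lessapprox T'. \tag{12}$$

Call $[\nu,\nu+1]$, $\nu\in\mathbb Z$, *slow* if $|x^{(i)}(\nu)|\le3^{k-i}$ for all $1\le i<k$, and *fast* otherwise.

*Fast intervals.* Let $i<k$ be the largest index with $|x^{(i)}(\nu)|>3^{k-i}$, and let $e$ be the unit vector along $x^{(i)}(\nu)$. By Taylor's formula, throughout $[\nu,\nu+1]$,

$$|x^{(i)}(t)-x^{(i)}(\nu)|\le\sum_{l=i+1}^k3^{k-l}<\tfrac12\,3^{k-i}.$$

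For any site $z$, the function $f=\langle e,x-z\rangle$ therefore satisfies $f^{(i)}\ge1$ on this interval.

Suppose that $x$ touches $z$ at $i+1$ instants of the interval that are pairwise at least $\Delta$ apart. The divided difference of $f$ at these instants is at least $1/i!$, and at most $(i+1)\sqrt d\,\zeta/\Delta^i$. Hence $\Delta\le C\zeta^{1/(k-1)}$. It follows that the instants at which $x$ touches $z$ are covered by at most $k$ intervals of length $C\zeta^{1/(k-1)}$.

On each of these short intervals, $x$ is within $C\zeta^{k/(k-1)}$ of its Taylor arc. Since $\zeta\le\kappa^{-k}$, this distance is at most $\zeta/\kappa$ for large $\theta$. By (11), the vehicle visits $\lessapprox1$ targets of $z+G$ during $[\nu,\nu+1]$. By (12), all fast intervals in $[0,T']$ together account for $\lessapprox T'$ targets.

*Slow intervals.* Divide $[0,T']$ into blocks of length $\kappa$. If a block contains a slow interval, Taylor's formula confines $x$ to a ball of radius $C\kappa^k=C\delta$ for the whole block. By property 1, the vehicle then touches $\lessapprox1$ sites in the block, and so visits $\lessapprox\kappa$ targets. These blocks also account for $\lessapprox T'$ targets.

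Thus $n\lessapprox T+\tau_J$. Since $\tau_J=n^{1/(ks)}$, we conclude that $n\lessapprox T$. The set $P=P'/(2R_J)$ belongs to $\mathcal P_n$. By (F1), its tours last at least $nR_J^{-1/k}=n^\alpha$, up to a polylogarithmic factor. ∎

For the planar double integrator, write $n=b^{531}$. Up to constant factors in the sizes, the unit square contains $b^{339}$ clusters of side $b^{-190}$. Each contains $b^{122}$ clusters of side $b^{-258}$, and each of those contains $b^{44}$ clusters of side $b^{-282}$. Each of the last contains $b^{24}$ sites of $b^2$ targets.

### C. A constructive upper bound

From here on, the scales $R,r,h,\delta,L$ are integer powers of two, possibly smaller than one. Sums over scales run over such numbers only. A *dyadic cube* of side $R$ is a set $R(\nu+[0,1)^d)$ with $\nu\in\mathbb Z^d$, and its *corner* is $R\nu$.

*1) The basic geometric construction:* Let $Q$ be a dyadic cube of side $R$. Use coordinates $(y,z)\in\mathbb R\times\mathbb R^m$ with origin at its corner. Choose a *width* $h\le R$ and a *slope* $a\in\{0,h/R,\dots,1-h/R\}^m$, and put

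$$\ell=h^{1/k}R^{1-1/k}\in[h,R].$$

The *beads* are the parallelepipeds

$$\big\{(y,z):\ i\ell\le y<(i+1)\ell,\ \ z-ay\in h(\nu+[0,1)^m)\big\},\qquad i\in\mathbb Z,\ \nu\in\mathbb Z^m.$$

They tile $\mathbb R^d$. The beads with a common $\nu$ form a *row*, and at most $(2R/h)^m$ rows meet $Q$. For $k=2$ we have $h=\ell^2/R$, so these beads have the proportions of those in [3] for turning radius $R$.

*Lemma 2.5: (Duration of a sweep)* Choose at most one point of $Q$ in each bead. There is a trajectory that starts and ends at rest at the corner of $Q$, visits all chosen points, and lasts $O(R^{1/k}(R/h)^m)$.

*Proof:* By (F1), assume $R=1$, so that $h=\ell^k$. Fix a $C^k$ piecewise polynomial function $\varphi$, supported in $[-1/2,1/2]$, with $\varphi(0)=1$.

Consider the chosen points $(y_i,z_i)$ of row $\nu$ for which $i$ has a given parity. Their first coordinates are at least $\ell$ apart. Hence the graph of

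$$g(y)=h\nu+ay+\sum_i(z_i-h\nu-ay_i)\,\varphi\Big(\frac{y-y_i}{\ell}\Big)$$

passes through all of them. The bumps do not overlap, and their amplitudes are $O(\ell^k)$. Thus $g$ and its first $k$ derivatives are $O(1)$ on $[0,1]$.

The motion $t\mapsto(\psi(t),g(\psi(t)))$ goes from rest to rest, and its first $k$ derivatives are $O(1)$. By (F2) and (F3), it can be executed, and joined to the corner at both ends, in time $O(1)$. Two such passes per row suffice. ∎

We call this trajectory a *sweep* with parameters $(Q,h,a)$. Its speed is of order $R^{1-1/k}$, so smaller cubes are swept more slowly.

*2) Choice of the tiling:* The parameters $(Q,h,a)$ are *profitable* for a finite set $S$ if at least $R^{1/k}(R/h)^m$ beads contain a point of $S\cap Q$. A profitable sweep takes time $O(1)$ per visited target.

Let $M_S(r)$ be the largest number of points of $S$ in a dyadic cube of side $r$, and let $D_S(r)=M_S(r)/r^m$.

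*Lemma 2.6: (Sets with no profitable sweep)* Let $Q$ have side $R$, and let $h\le R$. If $(Q,h,a)$ is not profitable for $S$ for any slope $a$, then

$$|S\cap Q|\le C\,R^{m+1/k}\sum_{h\le r\le\ell}D_S(r).$$

*Proof:* Assume $S\cap Q\neq\emptyset$, and choose $a$ uniformly at random. Let $(y,z)$ and $(y',z')$ be points of $S\cap Q$ at distance $\Delta\le R$ in the maximum norm. If they share a bead, then

$$|y-y'|<\ell,\qquad|z-z'-a(y-y')|_\infty<h.$$

In particular, $\Delta\le|y-y'|+h<2\ell$. If also $\Delta\ge2h$, then $|y-y'|\ge\Delta/2$, and each coordinate of $a$ must lie in a prescribed interval of length at most $4h/\Delta$. This has probability at most $(4h/\Delta+h/R)^m\le(5h/\Delta)^m$.

A given point has at most $5^dM_S(r)$ points of $S$ at distance less than $2r$. Group the pairs into the ranges $\Delta<2h$ and $r\le\Delta<2r$, where $2h\le r<2\ell$. For the last range, use $D_S(r)\le2D_S(r/2)$. If $n_B$ denotes the number of points of $S\cap Q$ in the bead $B$, we obtain

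$$\mathrm E\Big[\sum_Bn_B^2\Big]\le C\,|S\cap Q|\,h^m\sum_{h\le r\le\ell}D_S(r).$$

Fix a slope for which $\sum_Bn_B^2$ is at most its mean. Fewer than $R^{1/k}(R/h)^m$ beads are occupied, so the Cauchy–Schwarz inequality gives

$$|S\cap Q|^2\le R^{1/k}(R/h)^m\sum_Bn_B^2 .$$

The claim follows. ∎

### D. The algorithm

We first describe one phase. Its input is a finite set $P\subset[0,L)^d$, where $L\ge1$ is a power of two. Define

$$\delta_*=L^{1/(dU_J)},\qquad \varepsilon=\tfrac12\min\Big\{d\beta_{J-1}-\frac1k,\ \frac1k-d\beta_J\Big\},\qquad\omega(r)=\max\Big\{\frac r{\delta_*},\frac{\delta_*}r\Big\}^{\varepsilon}.$$

By Lemma 2.1, $0<\varepsilon<1/4$. The weight $\omega$ prevents a logarithmic loss in sums over scales. The phase has four steps.

1. Build a tree $\mathcal T$ of dyadic cubes, with root $[0,L)^d$. A dyadic child of a cube in $\mathcal T$ is added if its side $r$ is at least $1$ and it contains more than $r^{1/k}\omega(r)$ points of $P$.
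2. For every target in a cube of $\mathcal T$ of side $1$, schedule a round trip from the corner of that cube, stopping at the target. Let $S$ be the set of all other targets.
3. While some $(Q,h,a)$ with $Q\in\mathcal T$ is profitable for $S$, choose one point of $S\cap Q$ in each occupied bead. Schedule a sweep through these points and delete them from $S$.
4. Traverse $\mathcal T$ depth first, moving from rest to rest between corners. On first reaching a cube, execute the trips and sweeps scheduled for it.

The resulting trajectory starts and ends at rest at the origin.

*Lemma 2.7: (Targets left after a phase)* There is a constant $C_0$ such that, for every input, at most $C_0L^s$ targets remain in $S$ at the end of the phase.

*Proof:* Each remaining target lies in a largest dyadic subcube of the root that is not in $\mathcal T$. Its side $\delta$ satisfies $1\le\delta\le L/2$. Let $S_\delta$ be the set of remaining targets with a given $\delta$. Fix $\delta$, and write

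$$D=D_{S_\delta},\qquad\theta=\delta^d,\qquad\kappa=\delta^{1/k}\omega(\delta).$$

By step 1, a dyadic cube of side $\delta$ contains at most $\kappa$ points of $S_\delta$. Every dyadic cube of side $R\in(\delta,L]$ that meets $S_\delta$ belongs to $\mathcal T$. By step 3, no sweep of such a cube is profitable for $S$, and hence none is profitable for $S_\delta$. Lemma 2.6 gives

$$D(R)\le CR^{1/k}\sum_{h\le r\le h^{1/k}R^{1-1/k}}D(r)\qquad(\delta<R\le L,\ h\le R). \tag{13}$$

We prove by induction on $j\le J$ that

$$D(r)\le C\kappa\max\{r^{-m},\ r^{\sigma_j}\theta^{-\beta_j}\}\qquad\text{for all } r\le L. \tag{14}$$

For $j=0$, this follows from $M_{S_\delta}(r)\le\kappa\max\{1,(r/\delta)^d\}$.

Assume (14) for $j$, and let $R\le L$. If $R\le\delta$ or $R^{-m}\ge R^{\sigma_j}\theta^{-\beta_j}$, then already $D(R)\le C\kappa R^{-m}$. Otherwise, the equation

$$h_0^{-m}=\big(h_0^{1/k}R^{1-1/k}\big)^{\sigma_j}\theta^{-\beta_j}$$

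has a real solution $h_0\in(0,R)$, and

$$h_0^{-m}=\big(R^{\sigma_j(k-1)/k}\,\theta^{-\beta_j}\big)^{km/(km+\sigma_j)}.$$

Apply (13) with the power of two $h\in(h_0/2,h_0]$, and bound the summands by (14). The terms $r^{-m}$ form a decreasing geometric series, and the terms $r^{\sigma_j}\theta^{-\beta_j}$ form an increasing one. By the choice of $h_0$, both sums are $O(h_0^{-m})$. By (3),

$$D(R)\le C\kappa R^{1/k}h_0^{-m}=C\kappa R^{\sigma_{j+1}}\theta^{-\beta_{j+1}}.$$

This completes the induction.

Now take $r=L$ and $j\in\{J-1,J\}$ in (14). By (4) and the definition of $\delta_*$,

$$|S_\delta|=L^mD(L)\le C\,\omega(\delta)\Big(\delta^{1/k}+L^s(\delta/\delta_*)^{1/k-d\beta_j}\Big).$$

Choose $j=J-1$ when $\delta\ge\delta_*$, and $j=J$ otherwise. In both cases, $(\delta/\delta_*)^{1/k-d\beta_j}\le\omega(\delta)^{-2}$. Since $\omega(\delta)\le L^\varepsilon$ and $\sum_\delta1/\omega(\delta)=O(1)$, we conclude that

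$$|S|=\sum_\delta|S_\delta|\le C\big(L^{\varepsilon+1/k}+L^s\big).$$

Finally, $\varepsilon+1/k<1<s$. ∎

The MULTI-SPEED BEAD-TILING ALGORITHM repeats this phase. Suppose that $n'\ge2C_0$ targets in $\mathcal Q$ are outstanding. Let $L$ be the largest power of two with $C_0L^s\le n'/2$. Dilate the targets by $L$, run one phase, and scale the trajectory back by (F1). Once fewer than $2C_0$ targets are outstanding, visit each by a round trip from the origin.

### E. A bound on the duration of the solution

*Lemma 2.8: (Duration of a phase)* Before it is scaled back, a phase with $n'$ input targets lasts $O(n')$.

*Proof:* Each trip of step 2 lasts $O(1)$, by (F3). By Lemma 2.5, each sweep of step 3 lasts $O(1)$ per target deleted from $S$.

In step 4, traveling from a parent to a child of side $r$ and back takes time $O(r^{1/k})$. Apart from the root, $\mathcal T$ has at most $n'/(r^{1/k}\omega(r))$ cubes of side $r$. The traversal therefore lasts $O(n'\sum_r1/\omega(r))=O(n')$. ∎

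*Theorem 2.9: (Upper bound on the worst-case tour)* For all $k,d\ge2$ and every $P\in\mathcal P_n$, the MULTI-SPEED BEAD-TILING ALGORITHM produces a tour of duration $O(n^\alpha)$ that starts and ends at rest at the origin. The algorithm is deterministic and, for fixed $k$ and $d$, uses a number of operations polynomial in $n$. The bound remains valid under additional constraints $|x^{(i)}|\le b_i$, $1\le i<k$, with a constant that also depends on the numbers $b_i>0$.

*Proof:* A phase with $n'$ outstanding targets has $L\ge c\,(n')^{1/s}$. By Lemma 2.8 and (F1), its duration in the original units is

$$O(n'L^{-1/k})=O\big((n')^{\alpha}\big).$$

By Lemma 2.7, it leaves at most $n'/2$ targets. The total duration is thus $O(\sum_{i\ge0}(n/2^i)^\alpha)+O(1)=O(n^\alpha)$.

In each phase, $\mathcal T$ has $O(n\log n)$ cubes, all of side $R\ge1$. A profitable sweep must have $(R/h)^m\le n$. So only $O(\log n)$ widths, each with at most $n$ slopes, need to be tested for each cube. Every sweep deletes at least one target. This proves the claim on the number of operations.

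In the original units, every piece of the tour is obtained by (F1), with a factor $R=O(1)$, from a curve whose first $k$ derivatives are $O(1)$. Hence $|x^{(i)}|\le CR^{1-i/k}=O(1)$. Slowing down by a constant factor enforces the additional constraints. ∎

Additional constraints cannot shorten a tour, so Theorem 2.4 also holds under them. Together, Theorems 2.4 and 2.9 identify $\alpha$ as the worst-case exponent, with or without a speed limit.

### F. Dynamically arriving targets

Let the vehicle start at rest at the origin at time $0$. An *arrival sequence of rate* $\lambda\in\mathbb N$ places targets anywhere in $\mathcal Q$, with at most $\lambda$ arrivals in each interval $[\nu,\nu+1)$, $\nu=0,1,\dots$.

*Corollary 2.10: (Adversarial DTRP)* Given $\lambda$, there is an online policy under which every target of every arrival sequence of rate $\lambda$ waits $O(\lambda^{ks-1})$. For large $\lambda$, there is an arrival sequence of rate $\lambda$ for which every trajectory makes some target wait $\Omega(\lambda^{ks-1}/(\log\lambda)^C)$. For the planar double integrator, $ks-1=382/149$.

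*Proof:* For an integer $T$, serve the arrivals of $[(i-1)T,iT)$ during $[iT,(i+1)T]$. By Theorem 2.9, this is possible when $C(\lambda T)^\alpha\le T$. Since $\alpha/(1-\alpha)=ks-1$, some $T=O(\lambda^{ks-1})$ qualifies, and no target waits more than $2T$.

For the converse, release the $n$ targets of Theorem 2.4 in groups of at most $\lambda$, as early as possible, at times $0,1,\dots$. If none waits more than $T$, all are visited by time $T_1=n/\lambda+T$. Extend the trajectory with zero control up to time $2T_1$. On $[0,2T_1]$ we have $|x^{(i)}|\le(2T_1)^{k-i}$ for $0\le i\le k$.

Multiply $x$ by $\chi(t/T_1)$, where $\chi$ is a fixed smooth function that equals $1$ on $[0,1]$ and vanishes near $2$. By Leibniz's rule and (F2), this gives a tour of duration $O(T_1)$. If $C_1$ is the power of the logarithm in Theorem 2.4, then

$$n/\lambda+T\ge c\,n^\alpha/(\log n)^{C_1}.$$

Take $n=\lfloor(\lambda/(\log\lambda)^{C_1+1})^{ks}\rfloor$. Then $n/\lambda\le n^\alpha/(\log\lambda)^{C_1+1}$, which is less than half of the right side for large $\lambda$. The lower bound on $T$ follows. ∎

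## III. CONCLUSIONS

We have determined the exponent of the worst-case TSP for a chain of $k\ge2$ integrators in dimension $d\ge2$. In the unit square, the orders of growth of the optimal tour time now compare as follows.

| Vehicle | Uniformly random targets | Worst-case targets |
|---|---|---|
| Bounded speed only | $n^{1/2}$ [1] | $n^{1/2}$ [2] |
| Bounded speed and acceleration | $n^{2/3}$ [5] | $n^{382/531}$, up to logarithms |
| Dubins' vehicle | $n^{2/3}$ [3] | $n$ [4] |

Control of the speed does not extend the guarantee of [3] to arbitrary targets. The equality of the random and adversarial orders, proved in [8] for driftless systems, thus fails for the double integrator. On the other hand, combining sweeps at several speeds improves polynomially on the worst-case guarantee obtained by stopping at every target.

Two limitations remain. The bounds differ by a power of $\log n$, and we do not know whether this gap can be closed. Also, the guarantee is relative to the hardest set of $n$ targets, and is not an approximation ratio for each individual instance.
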